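# Alignment and Query Containment under Monodic Temporal Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alignment edits the ABox sequence of a temporal knowledge base so that the result is consistent and entails a given query. The known algorithm needs an atemporal TBox and queries that do not quantify over objects across time. We remove both restrictions by allowing LTL operators on concepts, in the TBox and inside conjunctive queries. Our language contains $\mathcal{ALCI}$ and rigid concepts, but no rigid roles, counting or nominals. We prove that the existence of an alignment is 3ExpSpace-complete, and that smallest alignments have fivefold exponential size in the worst case. Optimal alignments are computable in elementary time when costs are positive rationals that do not depend on individual names. Emptiness and containment of Boolean ontology-mediated queries in this language are also 3ExpSpace-complete. The lower bounds hold for $\mathrm{LTL}_{\mathcal{ALC}}$ TBoxes and fixed queries. Adding rigid roles makes alignment undecidable, even for a class of temporal TBoxes with decidable entailment.

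## 1 Introduction

A monitoring system records facts about a changing world and uses an ontology to decide whether some situation has occurred. The record is a sequence of ABoxes, the ontology is a TBox, and the situation is a temporal conjunctive query (TCQ) [4]. When the query is not entailed, one wants to know which changes to the record would make it so. Fernández Gil, Patrizi, Perelli and Turhan [13] formalized this question as *TKB Alignment*, after trace alignment in process mining [11]. They solve it in triply exponential time for $\mathcal{ALC}$, and leave rigid symbols for future work.

In their setting, the ontology does not connect the properties of an object at different times. It cannot say that a transplant patient remains immunosuppressed. Nor can a query ask for some patient whose fever lasts until that same patient is treated. This independence is what allows each ABox to be optimized separately, with a shortest-path computation combining the results.

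Temporal description logics express such statements by applying temporal operators to concepts [2, 20]. Satisfiability stays decidable because these operators act on formulas with at most one free variable, a restriction called *monodicity* [15]. Alignment, however, asks for *some* data *all* of whose models satisfy the query. The data is unbounded in two dimensions, individuals and time, and the TBox propagates information along both.

Without time, problems of this form are well understood. Query emptiness in $\mathcal{ALC}$ is NExpTime-complete [3], ABox abduction with fresh individuals and atomic assertions is coNExpTime-complete [18], and containment of conjunctive queries under $\mathcal{ALCI}$ TBoxes is 2NExpTime-complete [8, 9]. With time, abduction has been studied for atemporal DL-Lite TBoxes [17]. For linear monadic Datalog, static analysis is known to become undecidable when "eventually" may be applied to binary atoms [1]. We know of no decidability result for alignment, emptiness or containment under TBoxes in the standard logic $\mathrm{LTL}_{\mathcal{ALC}}$.

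In this paper we settle all three problems, for a monodic language that freely nests conjunctive queries with one free variable, Boolean connectives and temporal operators. Without rigid roles, they are 3ExpSpace-complete. Hardness holds already for $\mathrm{LTL}_{\mathcal{ALC}}$, where concept satisfiability wrt a TBox is only ExpTime-complete [20]. We also determine the worst-case size of alignments, compute optimal ones, and show that a very restricted use of rigid roles destroys decidability.

The main idea is a normal form for the data. If any ABox sequence works, then so does a *product*, whose individuals are all admissible ways of choosing one object at each time point. The models of a product can be summarized one time point at a time, which turns the two-dimensional problem into a problem about words. We combine this with quasimodels [15] and with the sparse structures that Feder and Vardi [12] use for atemporal containment.

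All proofs are given in the Appendix.

## 2 Preliminaries

Let $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$. A quantity is *$j$-exponential* if it is at most $\exp_j(p(s))$, where $p$ is a fixed polynomial and $s$ is the input size.

### 2.1 Monodic Concepts and Queries

A *trace* is a sequence $\mathcal I_0\mathcal I_1\cdots$ of interpretations with a common domain that agree on individual names. Concept and role names may change their extension freely. Rigid roles appear only in Section 5.2.

**Definition 1 (Monodic concept).** Concepts are given by
$$C ::= \top\mid A\mid \neg C\mid C\sqcup C\mid \mathbf XC\mid C\,\mathbf U\,C\mid \mathbf YC\mid C\,\mathbf S\,C\mid \{x\mid\exists\bar y.\psi\}.$$
Here $A$ is a concept name. The formula $\psi$ is a conjunction of atoms $r(z,z')$ and $C(z)$, where $r$ is a role name and each of $z,z'$ is $x$, a variable in $\bar y$, or an individual name.

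The operators next, until, previous and since have their LTL meaning along the timeline of one element. We abbreviate "eventually" by $\mathbf F$ and "always" by $\mathbf G$. The *query concept* $\{x\mid\exists\bar y.\psi\}$ holds of $e$ at time $i$ if $\psi$ has a match at time $i$ that sends $x$ to $e$. Without temporal operators, the language lies in the unary negation fragment [10], extended with constants.

Query concepts express $\exists r.C$ and $\exists r^-.C$. Allowing only those of the form $\exists r.C$ gives $\mathrm{LTL}_{\mathcal{ALC}}$.

A *monodic query* is a Boolean and temporal combination of query concepts in whose body $x$ does not occur. At each time it holds of all elements or of none. Every Boolean TCQ is a monodic query, and so is
$$\exists y.\,(\mathsf{Fever}\ \mathbf U\ \exists\mathsf{receives}.\mathsf{Antibiotic})(y).$$

A trace *satisfies* a concept if the concept holds of every element at time 0. A *monodic TBox* $\mathcal T$ is a finite set of inclusions $C\sqsubseteq C'$ between monodic concepts. We identify it with the conjunction of the concepts $\mathbf G(\neg C\sqcup C')$. A concept name $A$ is made rigid by $A\sqsubseteq\mathbf XA$ and $\mathbf XA\sqsubseteq A$.

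Given a surjection $\pi$ onto the domain of $\mathcal I$, the *pullback* of $\mathcal I$ interprets concept and role names by their preimages, and each individual name $a$ by an element of $\pi^{-1}(a^{\mathcal I})$. Matches project and lift along $\pi$. Hence every concept without temporal operators is also interpreted by its preimage. If a whole trace is pulled back along one map, this holds for all concepts. We may therefore duplicate elements, and we assume that the finitely many individual names under consideration are distinct elements denoting themselves.

### 2.2 Temporal Knowledge Bases

An ABox is a finite set of assertions $A(a)$ and $r(a,b)$. It is a $\Sigma$-ABox if its concept and role names lie in the finite signature $\Sigma$. A trace satisfies a sequence $\Lambda=\mathcal A_0\cdots\mathcal A_{n-1}$ of ABoxes if $\mathcal I_i\models\mathcal A_i$ for all $i<n$. A concept is *satisfiable with* $\Lambda$ if some trace satisfies both.

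A *temporal knowledge base* (TKB) is a pair $(\mathcal T,\Lambda)$. It is *consistent* if $\mathcal T$ is satisfiable with $\Lambda$. It *entails* a monodic query $\varphi$ if $\mathcal T\sqcap\neg\varphi$ is not satisfiable with $\Lambda$.

As in [13], a *modification* inserts and removes assertions, and adds and deletes ABoxes. Its cost is the sum of the costs of its steps. Adding an empty ABox costs 1, and deleting an ABox costs 1 plus the cost of emptying it. We assume that the cost of inserting or removing an assertion is a positive rational determined by the kind of operation and the concept or role name. These costs are part of the input, with a default for unlisted names.

### 2.3 Quasimodels

We use a version of the quasimodels of [15]. Let $\gamma$ be a concept, and let $N$ be a finite non-empty set of individual names containing those of $\gamma$.

A *$\gamma$-slice* $\mathcal J$ is an interpretation with $N$ in its domain that treats each subconcept of $\gamma$ with a temporal main operator as an additional concept name. Every subconcept of $\gamma$ then has an extension in $\mathcal J$. A *type* is a set of subconcepts of $\gamma$, and $\mathrm{tp}_{\mathcal J}(e)$ is the set of those that hold of $e$.

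The *state* $\sigma$ of $\mathcal J$ records the set of types realized in $\mathcal J$ and the type $\sigma(a)$ of each $a\in N$. We write $t\in\sigma$ if $t$ is realized. A *$\gamma$-state* is the state of some $\gamma$-slice.

A *$\gamma$-run* is an infinite sequence $\rho$ of types with $\gamma\in\rho_0$ that obeys the semantics of the temporal subconcepts. Thus $\mathbf XC\in\rho_i$ iff $C\in\rho_{i+1}$. Likewise, $C\,\mathbf U\,C'\in\rho_i$ iff there is $j\ge i$ with $C'\in\rho_j$ and $C\in\rho_l$ for $i\le l<j$. The past operators are symmetric. A run goes *through* $\bar\sigma=\sigma_0\sigma_1\cdots$ if $\rho_i\in\sigma_i$ for all $i$.

**Definition 2 (Quasimodel).** A sequence $\bar\sigma$ of $\gamma$-states is a *$\gamma$-quasimodel* if:

- (Q1) for all $i$ and $t\in\sigma_i$, some run $\rho$ through $\bar\sigma$ has $\rho_i=t$;
- (Q2) for all $a\in N$, the sequence $\sigma_0(a)\sigma_1(a)\cdots$ is a run.

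A trace satisfying $\gamma$ yields one slice per time point, and the states of these slices form a quasimodel. For the converse, a *thread* through slices $\mathcal J_0,\mathcal J_1,\dots$ is a sequence $e_0e_1\cdots$, with $e_i$ an element of $\mathcal J_i$, whose types form a run.

**Lemma 1.** *Let the states of $\mathcal J_0,\mathcal J_1,\dots$ form a $\gamma$-quasimodel. Take all threads as the domain, pull back $\mathcal J_i$ along $e\mapsto e_i$, and interpret $a\in N$ as $aaa\cdots$. The resulting trace satisfies $\gamma$, however the other individual names are interpreted.*

### 2.4 Automata and Guarded Negation

The $\gamma$-runs are recognized by a nondeterministic Büchi automaton (NBA) with exponentially many states. It compares consecutive types and checks that every until is fulfilled.

Intersection of two NBAs is polynomial, and projection adds no states. An NBA with $m$ states has a complement with $2^{O(m\log m)}$ states, regardless of the alphabet [19]. Given the original transitions on a letter, the transitions of the complement on that letter can be tested in space polynomial in $m$.

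We also use the following special case of the complexity of guarded negation [6], [5, Theorem 2.2]. Satisfiability is in 2ExpTime for relational first-order sentences with constants that are built using $\wedge$, $\vee$, $\exists$, and negation of formulas with at most one free variable.

## 3 The Monodic Alignment Problem

**Definition 3 (Alignment).** An *alignment* of $(\mathcal T,\Lambda)$ for $\varphi$ is a modification of $\Lambda$ whose result $\Lambda'$ is such that $(\mathcal T,\Lambda')$ is consistent and entails $\varphi$. It is *optimal* if its cost is minimal.

The construction in [13] also enforces consistency. Without this requirement, any contradictory sequence would be a solution.

**Definition 4 (Emptiness and containment).** The pair $(\mathcal T,\varphi)$ is *empty for $\Sigma$* if no sequence of $\Sigma$-ABoxes forms with $\mathcal T$ a consistent TKB entailing $\varphi$. The pair $(\mathcal T_1,\varphi_1)$ is *contained in* $(\mathcal T_2,\varphi_2)$ *for $\Sigma$* if, for all sequences $\Lambda$ of $\Sigma$-ABoxes, $(\mathcal T_1,\Lambda)\models\varphi_1$ implies $(\mathcal T_2,\Lambda)\models\varphi_2$.

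Our main result is the following.

**Theorem 1.** *For monodic TBoxes and monodic queries, without rigid roles:*

1. *Existence of an alignment, emptiness and containment are 3ExpSpace-complete.*
2. *If an alignment exists, then there is one whose result has 4-exponentially many ABoxes and 5-exponentially many assertions. Both bounds are tight up to the polynomial in the topmost exponent.*
3. *For costs as in Section 2.2, an optimal alignment can be computed in elementary time whenever an alignment exists.*

The three decision problems reduce to a single one.

**Definition 5 (Separator).** A *separator* for concepts $\alpha,\beta$ and a signature $\Sigma$ is a finite sequence of $\Sigma$-ABoxes with which $\alpha$ is satisfiable and $\beta$ is not.

Non-containment is the case $\alpha=\mathcal T_2\sqcap\neg\varphi_2$ and $\beta=\mathcal T_1\sqcap\neg\varphi_1$. Non-emptiness is the case $\alpha=\mathcal T$ and $\beta=\mathcal T\sqcap\neg\varphi$. An alignment exists iff $(\mathcal T,\varphi)$ is non-empty for the signature of $\mathcal T$ and $\varphi$. Indeed, every sequence can be edited into every other, and assertions outside that signature affect neither consistency nor entailment.

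### 3.1 Solving Monodic Alignment

For the rest of this section and the next, fix $\alpha,\beta,\Sigma$. Let $N$ be the set of individual names in $\alpha$ and $\beta$, with one name added if there is none. We first put separators into a normal form.

**Definition 6 (Snapshot and plan).** A *snapshot* is a tuple $M=(D,\mathcal A,\lambda,\sigma)$, where $D\supseteq N$ is a finite set of individual names and $\mathcal A$ is a $\Sigma$-ABox over $D$. We require an $\alpha$-slice of state $\sigma$ that contains $D$, satisfies $\mathcal A$, and gives each $m\in D$ the type $\lambda(m)$.

A *plan* of length $n\ge1$ consists of an $\alpha$-quasimodel $\bar\sigma$ and snapshots $M_i=(D_i,\mathcal A_i,\lambda_i,\sigma_i)$ for $i<n$.

A word of $n$ types is *admissible* for the plan if it is a prefix of an $\alpha$-run through $\bar\sigma$.

**Definition 7 (Product).** The *product* of a plan is the ABox sequence with individuals
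$$V=\{v\in D_0\times\dots\times D_{n-1}\mid \lambda_0(v_0)\cdots\lambda_{n-1}(v_{n-1})\text{ is admissible}\}$$
whose $i$-th ABox is
$$\{A(v)\mid v\in V,\ A(v_i)\in\mathcal A_i\}\ \cup\ \{r(v,w)\mid v,w\in V,\ r(v_i,w_i)\in\mathcal A_i\}.$$
For $a\in N$, the tuple $(a,\dots,a)$ lies in $V$ by (Q2) and is identified with $a$. The other tuples serve as fresh individual names.

**Lemma 2.** *The concept $\alpha$ is satisfiable with every product. If a separator exists, then some product is a separator.*

We next determine when $\beta$ is satisfiable with a product. Many individuals share the same $i$-th component, and a model of $\beta$ may treat them differently at time $i$. We therefore associate a set of elements with each individual of a snapshot.

**Definition 8 (Reply).** A *reply* to a snapshot $(D,\mathcal A,\lambda,\sigma)$ consists of a $\beta$-slice $\mathcal J$ and a possibly empty set $Z(m)$ of elements of $\mathcal J$ for each $m\in D$, such that:

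- $a\in Z(a)$ for all $a\in N$;
- $A(m)\in\mathcal A$ implies $Z(m)\subseteq A^{\mathcal J}$;
- $r(m,m')\in\mathcal A$ implies $Z(m)\times Z(m')\subseteq r^{\mathcal J}$.

Its *summary* is $(\tau,\mathcal F)$, where $\tau$ is the state of $\mathcal J$ and
$$\mathcal F=\big\{\big(\lambda(m),\ \{\mathrm{tp}_{\mathcal J}(e)\mid e\in Z(m)\}\big)\ \big|\ m\in D\big\}.$$

**Definition 9 (Refutation).** A *refutation* of a plan consists of a $\beta$-quasimodel $\bar\tau$ and sets $\mathcal F_0,\dots,\mathcal F_{n-1}$ such that:

- (R1) for $i<n$, the pair $(\tau_i,\mathcal F_i)$ is the summary of a reply to $M_i$;
- (R2) whenever $(t_i,S_i)\in\mathcal F_i$ for all $i<n$ and $t_0\cdots t_{n-1}$ is admissible, some $\beta$-run $\rho$ through $\bar\tau$ has $\rho_i\in S_i$ for all $i<n$.

Summaries forget which individual at one time is which at another. For a product this loses nothing, because every admissible combination occurs.

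**Theorem 2.** *The concept $\beta$ is satisfiable with the product of a plan iff the plan has a refutation.*

So a separator exists iff some plan has no refutation. A plan is a word, but over an infinite alphabet of snapshots. The next notion lets us make the alphabet finite.

**Definition 10 (Domination).** A snapshot $M'$ *dominates* a snapshot $M$ of the same state if, for every summary $(\tau,\mathcal F')$ of a reply to $M'$, some reply to $M$ has a summary $(\tau,\mathcal F)$ with $\mathcal F\subseteq\mathcal F'$.

Condition (R2) is preserved when the sets $\mathcal F_i$ shrink. Hence a plan without refutations still has none after its snapshots are replaced by dominating ones. Section 4 shows that every snapshot is dominated by one of 3-exponential size. Over these snapshots, the question has the form
$$\exists\,\text{plan}\quad\forall\,\text{summaries}\quad\exists\,\alpha\text{-run}\quad\forall\,\beta\text{-run},$$
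and Büchi automata decide it.

**Theorem 3.** *Existence of a separator is decidable in 3ExpSpace. If there is a separator, then there is one with 4-exponentially many ABoxes and 5-exponentially many assertions.*

## 4 The Snapshot Problem

This section supplies the atemporal result used in Theorem 3.

**Theorem 4.** *There is a 3-exponential bound such that every snapshot is dominated by a* small *one, that is, one whose number of individuals is within this bound. Moreover, 3-exponential space suffices to recognize $\alpha$-states, $\beta$-states, small snapshots, and the summaries of replies to a given small snapshot.*

For $\mathcal{ALC}$ TBoxes, one shrinks an ABox by merging individuals of equal type [3]. This fails here, since merging can create a cycle that matches a query forbidden by $\alpha$. We instead rebuild the snapshot from small parts, placed so sparsely that no new match arises.

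### 4.1 Local Validity

Fix $k\ge2$, linear in the input size and larger than the number of variables of any query concept in $\alpha$ or $\beta$. Let $\gamma\in\{\alpha,\beta\}$.

A *piece* of a query concept in $\gamma$ is obtained from its body in two steps. First delete some atoms. Then replace some variables, possibly including $x$, by names in $N$ or by a fixed new variable $\xi$. The remaining variables are existentially quantified. There are exponentially many pieces. Recording pieces at elements is a familiar way to control forbidden homomorphisms [12, 16].

The *colour* of an element $e$ of a $\gamma$-slice consists of the state of the slice, the type of $e$, and the set of pieces that hold when $\xi$ is $e$. There are 2-exponentially many triples of this format, and we call all of them $\gamma$-colours.

**Definition 11 (Validity).** A *$\gamma$-coloured ABox* $G$ consists of a finite set $D\supseteq N$, a $\Sigma$-ABox over $D$, and a $\gamma$-colour $c(m)$ for each $m\in D$. A *realization* of $G$ is a map from $D$ into a $\gamma$-slice that fixes $N$, preserves assertions, and sends each $m$ to an element of colour $c(m)$. We call $G$ *valid* if it has a realization.

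By duplicating elements, a realization can always be made an inclusion. We write $G[X]$ for the restriction of $G$ to $X\cup N$, and call $G$ *locally valid* if $G[X]$ is valid whenever $|X|\le k$.

**Lemma 3.**

1. *A coloured ABox is valid iff it is locally valid.*
2. *If two valid coloured ABoxes share at most one individual outside $N$ and agree on the colours of shared individuals, then their union is valid.*

Replies can be described in the same terms. A *labelling* $P$ of a snapshot $M=(D,\mathcal A,\lambda,\sigma)$ gives each $m\in D$ a set $P(m)$ of $\beta$-colours, and selects a colour $b_a\in P(a)$ for each $a\in N$. A reply $(\mathcal J,Z)$ *induces* the labelling in which $P(m)$ is the set of colours occurring in $Z(m)$ and $b_a$ is the colour of $a$. This labelling determines the summary of the reply.

The *blow-up* $M^P$ is the following $\beta$-coloured ABox. Its individuals are the names $a\in N$, with colour $b_a$, and the pairs $(m,b)$ with $b\in P(m)$, with colour $b$. Put $\mathrm{pr}(a)=a$ and $\mathrm{pr}(m,b)=m$. An assertion belongs to $M^P$ iff its image under $\mathrm{pr}$ belongs to $\mathcal A$.

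**Lemma 4.** *A labelling $P$ is induced by a reply to $M$ iff $M^P$ is valid.*

### 4.2 Building Small Snapshots

We need a quantitative form of the random construction of sparse structures, which goes back to Erdős and is used in [12].

**Lemma 5.** *Let $q,R\ge1$, and let $\bar c_1,\dots,\bar c_q$ be $k$-tuples of colours. There are a set $W$ of $(kqR)^{O(k^2)}$ vertices, each carrying a colour from these tuples, and sets $E_1,\dots,E_q$ of edges with the following properties. An edge in $E_j$ is a tuple of $k$ distinct vertices coloured $\bar c_j$, and edges from different sets count as different.*

1. *The incidence graph of vertices and edges has no cycle through at most $k$ vertices of $W$.*
2. *For every $f:W\to\{1,\dots,R\}$ there is a function $g$ on colours such that each $E_j$ contains an edge all of whose vertices $w$ satisfy $f(w)=g(c(w))$.*

To prove Theorem 4, we place copies of the $k$-element parts of the given snapshot on these edges. The first property makes the result a snapshot. The second makes every reply uniform on one copy of each part, and Lemma 3 assembles these uniform portions into a reply to the original snapshot.

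## 5 Lower Bounds

### 5.1 Hardness without Rigid Roles

We use LTL over finite words with quantification over propositions. A sentence of this logic *holds for length $n$* if it is true when its quantifiers range over valuations on $n$ positions. The next lemma adapts the nested counters of [21, 22] to finite words.

**Lemma 6.** *Fix a deterministic Turing machine with a 3-exponential space bound. From an input word one can compute in polynomial time a sentence*
$$\Theta=\exists P_1\,\forall P_2\,\exists P_3\,\forall P_4.\ \psi,$$
*where the $P_j$ are disjoint sets of propositions and $\psi$ is a future LTL formula. It holds for some length iff the machine accepts, and every such length exceeds the running time.*

We add fresh propositions $y\in P_2$ and $z\in P_3$, and the conjunct $\mathbf G(y\leftrightarrow z)$. This does not change the lengths for which $\Theta$ holds.

Each quantifier block has a counterpart in an alignment. The data about a named individual $a$ fixes $P_1$, and a countermodel chooses $P_2$. The data must then contain an individual with suitable values for $P_3$, at which the countermodel chooses $P_4$.

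An alignment may use every name, so we must keep it from influencing the choices of the countermodel. Following [8], a *hidden concept* $H$ abbreviates $\forall h_H.\mathsf{Ok}$, where the role $h_H$ is private to $H$ and $\mathsf{Ok}$ has no other use. Suppose a trace satisfies $\Lambda$ and has an element $\omega$ not named in $\Lambda$. Interpret $\mathsf{Ok}$ by all elements except $\omega$, and $h_H$ by its asserted pairs together with selected pairs $(e,\omega)$. This gives each hidden concept any desired extension at each time, and $\Lambda$ remains satisfied.

Our concept names are $B$, $\mathsf{Start}$, and $p,\bar p$ for $p\in P_1\cup P_3\cup\{\mathsf{End}\}$. The propositions in $P_2\cup P_4$ are hidden concepts. So is a copy $p'$ of each $p\in P_1\cup P_2\cup\{\mathsf{End}\}$.

Obtain $\psi^*$ from $\psi$ by replacing each $p\in P_1\cup P_2$ by $p'$ and putting
$$(\mathbf X\chi)^*=\neg\mathsf{End}'\sqcap\mathbf X\chi^*,\qquad(\chi_1\,\mathbf U\,\chi_2)^*=(\chi_1^*\sqcap\neg\mathsf{End}')\ \mathbf U\ \chi_2^*.$$
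Thus $\psi^*$ evaluates $\psi$ on the interval from the present to the first occurrence of $\mathsf{End}'$. The TBox $\mathcal T_\Theta$ consists of:

- (T1) $p\sqcap\bar p\sqsubseteq\bot$, for $p\in P_1\cup P_3\cup\{\mathsf{End}\}$;
- (T2) $\mathsf{Start}\sqsubseteq\mathbf X\mathbf G\neg\mathsf{Start}$;
- (T3) $\mathbf GB\sqcap p\sqsubseteq\forall r.p'$ and $\mathbf GB\sqcap\neg p\sqsubseteq\forall r.\neg p'$, for $p\in P_1\cup P_2\cup\{\mathsf{End}\}$;
- (T4) $\mathbf GB\sqcap\mathsf{Start}\sqsubseteq\forall r.\neg(\mathbf F\,\mathsf{End}'\sqcap\psi^*)$.

The query is $\varphi_0=\mathbf F\neg B(a)$. A countermodel must make $\mathbf GB$ true at $a$, whereas finite data cannot force $\mathbf GB$ at any other individual.

**Lemma 7.**

1. *If $\Theta$ holds for some length, then some consistent TKB $(\mathcal T_\Theta,\Lambda)$ entails $\varphi_0$.*
2. *If a consistent TKB $(\mathcal T_\Theta,\Lambda)$ entails $\varphi_0$, then $\Theta$ holds for a length $n$ such that $\Lambda$ has at least $n$ ABoxes and $2^n$ assertions.*

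**Theorem 5.** *Existence of an alignment is 3ExpSpace-hard for $\mathrm{LTL}_{\mathcal{ALC}}$ TBoxes without past operators and the fixed query $\varphi_0$. Moreover, there are such TBoxes $\mathcal T_m$, of size polynomial in $m$, for which alignments exist but always result in at least $\exp_4(m)$ ABoxes and $\exp_5(m)$ assertions.*

Emptiness is hard even for an atomic query $A(a)$. It suffices to add $\mathbf F\neg B\sqsubseteq A$ for a fresh name $A$ that is left out of $\Sigma$.

### 5.2 Undecidability with Rigid Roles

A *rigid role* has the same extension at all times. Unrestricted rigid roles make satisfiability wrt $\mathrm{LTL}_{\mathcal{ALC}}$ TBoxes undecidable [20]. For alignment, much less is enough. Call a TBox *propagating* if rigid roles occur only as $R$ in inclusions $C\sqsubseteq\forall R.C'$, where $C$ and $C'$ contain no rigid role.

**Theorem 6.** *For propagating $\mathrm{LTL}_{\mathcal{ALC}}$ TBoxes and monodic queries that mention no rigid role, consistency and entailment are decidable. Existence of an alignment is undecidable, already with two rigid roles and the query $\neg B(a)$.*

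## 6 Discussion and Future Work

Alignment remains solvable when the ontology and the query follow single objects through time. The price is a problem far harder than satisfiability, whose solutions may need fivefold exponentially many assertions. Since $\alpha$ and $\beta$ are arbitrary, Theorem 3 also decides whether data can be edited to gain one consequence while losing another. It thus covers a combination of abduction and repair, the two tasks to which alignment is compared in [13].

The product construction relies on duplicating elements, so it does not accommodate number restrictions. Functional roles make emptiness undecidable even without time [3]. Our lower bounds use temporal operators in the TBox, and say nothing about atemporal TBoxes, with or without rigid roles.

We have not determined the exact complexity of computing the optimal cost, or of the existence problem for inputs without individual names. It would also be useful to find temporal Horn fragments in which alignments are small.

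## A Proofs

### A.1 Proofs from Sections 2 and 3

**Proof of Lemma 1.** By (Q1), every projection $e\mapsto e_i$ is surjective. By (Q2), $aaa\cdots$ is a thread. We show by induction on subconcepts $C$ of $\gamma$ that $C$ holds of a thread $e$ at time $i$ iff $C\in\mathrm{tp}_{\mathcal J_i}(e_i)$.

Names and Boolean operators are immediate. For query concepts, matches project and lift along the $i$-th projection. For temporal operators, the claim holds because the types of $e$ form a run. Finally, every run contains $\gamma$ at time 0. ∎

**Proof of Lemma 2.** Given a plan, choose $\alpha$-slices $\mathcal J_i$ of state $\sigma_i$ that witness $M_i$ for $i<n$. By admissibility, each $v\in V\setminus N$ extends to a thread. Interpret $v$ by such a thread in the trace of Lemma 1. This trace satisfies $\alpha$ and the product.

Now let $\mathcal A_0\cdots\mathcal A_{n-1}$ be a separator, padded with an empty ABox if $n=0$. Take a trace satisfying it and $\alpha$, and let $D$ consist of $N$ and the individuals of the separator. The slices of the trace give a plan with snapshots $(D,\mathcal A_i,\lambda_i,\sigma_i)$.

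The map $m\mapsto(m,\dots,m)$ fixes $N$ and embeds the separator into the product of this plan. A model of $\beta$ and the product would give a model of $\beta$ and the separator, by reinterpreting names outside $N$. So the product is a separator. ∎

**Proof of Theorem 2.** ($\Rightarrow$) Take a trace that satisfies $\beta$ and the product, with $V$ in its domain. Let $\mathcal J_i$ be its slices and $\tau_i$ their states. For $i<n$, put
$$Z_i(m)=\{v\in V\mid v_i=m\}.$$
By Definition 7, $(\mathcal J_i,Z_i)$ is a reply to $M_i$. Let $(\tau_i,\mathcal F_i)$ be its summary.

To check (R2), let $(t_i,S_i)\in\mathcal F_i$ be contributed by $m_i\in D_i$, and let $t_0\cdots t_{n-1}$ be admissible. Then $v=(m_0,\dots,m_{n-1})$ lies in $V$ and in every $Z_i(m_i)$. The types of $v$ form the required run.

($\Leftarrow$) Given a refutation, choose replies $(\mathcal J_i,Z_i)$ as in (R1). For $i\ge n$, choose any $\beta$-slice $\mathcal J_i$ of state $\tau_i$.

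For $v\in V\setminus N$, apply (R2) to the pairs contributed by $v_0,\dots,v_{n-1}$. This gives a run $\rho$. Choose an element $e_i$ of type $\rho_i$ in each $\mathcal J_i$, with $e_i\in Z_i(v_i)$ for $i<n$. Interpret $v$ by the thread $e$ in the trace of Lemma 1.

Now every $v\in V$, including those in $N$, denotes a thread whose $i$-th component lies in $Z_i(v_i)$ for all $i<n$. By Definition 8, all assertions of the product hold. ∎

**Proof of Theorem 3.** By Lemma 2 and Theorems 2 and 4, a separator exists iff some plan with small snapshots has no refutation. We may draw the individuals of small snapshots from a fixed pool. Write such a plan as the infinite word
$$M_0\cdots M_{n-1}\,\sigma_n\sigma_{n+1}\cdots.$$
Each letter has a 3-exponential description and shows whether its position is below $n$. A second track carries $\bar\tau$ and the sets $\mathcal F_i$.

Condition (R2) fails iff there is a third track, carrying an $\alpha$-run $t_0t_1\cdots$ through $\bar\sigma$ and sets $S_i$ with $(t_i,S_i)\in\mathcal F_i$ for $i<n$, for which the following is false:

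$(*)$ some $\beta$-run $\rho$ through $\bar\tau$ has $\rho_i\in S_i$ for all $i<n$.

An NBA with exponentially many states recognizes $(*)$ by guessing $\rho$. Complement it, intersect with the conditions on the third track, and project that track away. The result has 2-exponentially many states. Another complementation gives an NBA for (R2) with 3-exponentially many states.

Condition (Q1) has the same shape: for every marked position and type, there is a suitable run. So it too has an NBA with 3-exponentially many states. Condition (Q2) needs exponentially many states. Condition (R1), and being a state or a snapshot, are tests on single letters.

Projecting away the second track now gives an NBA $\mathfrak B$, with 3-exponentially many states, that accepts a plan iff the plan has a refutation. The set of plans has an NBA within the same bound. For a given letter, the transition relations of all these automata are computable in 3-exponential space, using Theorem 4 and cycling through the values of the projected tracks.

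Intersect the automaton for plans with the complement of $\mathfrak B$. The result has 4-exponentially many states, each with a 3-exponential description. We test non-emptiness by guessing an accepting lasso one letter at a time. By Savitch's theorem, this is in 3ExpSpace.

If the automaton is non-empty, it accepts a word $uw^\omega$ with $|u|$ at most its number of states. A plan has only finitely many snapshots, so they all lie in $u$. Hence $n$ is 4-exponential. The product has at most $\prod_{i<n}|D_i|$ individuals, and therefore 5-exponentially many assertions. ∎

**Proof of Theorem 1.** The upper bounds in items 1 and 2 follow from Theorem 3 and the reductions after Definition 5. Theorem 5 gives the lower bounds for alignment, and hence for emptiness. Emptiness of $(\mathcal T,\varphi)$ is containment in $(\mathcal T,\exists y.\bot(y))$, so containment is hard as well.

For item 3, note first that an ABox sequence can be written as a monodic query. Also, a concept $\gamma$ is satisfiable iff there is a separator for $\gamma$, $\bot$ and the empty signature. So consistency and entailment are decidable in elementary time.

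Decide whether an alignment exists. If so, deleting the input sequence and creating the sequence of item 2 has cost at most some computable 5-exponential number $b$. Let $\varepsilon>0$ be the least cost of a step. Apart from steps with no effect and no cost, an optimal alignment has at most $b/\varepsilon$ steps.

Operations on concept and role names absent from the input can be dropped. Since costs do not depend on individual names, fresh individuals can be taken from a fixed set of size $\lceil 2b/\varepsilon\rceil$. This leaves elementarily many candidates. Test them all and return a cheapest alignment. ∎

### A.2 Proofs from Section 4

Lemma 3 rests on the following auxiliary result.

**Lemma 8.** *Let $G$ be a locally valid $\gamma$-coloured ABox on $D$. Let $(\mathcal J_j,u_j)$ be a non-empty family of $\gamma$-slices and elements $u_j\in D$ such that:*

- *the domain of $\mathcal J_j$ meets $D$ exactly in $N\cup\{u_j\}$, and these elements have the same colours in $\mathcal J_j$ as in $G$;*
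- *the domains are pairwise disjoint outside $D$;*
- *every element of $D\setminus N$ is some $u_j$.*

*Then every element keeps its colour in the union $\mathcal J$ of $G$ and all the $\mathcal J_j$.*

*Proof.* Every element $e$ lies in some $\mathcal J_j$. Let $c(e)$ be its colour there, which does not depend on $j$. We show by induction on subconcepts $C$ of $\gamma$ that $C$ holds at $e$ in $\mathcal J$ iff $c(e)$ says so. If $C$ is a query concept, we show the same for its pieces.

For concept names and temporal subconcepts, all slices containing $e$ agree with $c(e)$. So do the assertions of $G$, by local validity. Boolean operators are immediate. A query concept is equivalent to one of its pieces, so it remains to treat pieces.

A piece in $c(e)$ holds at $e$ in some $\mathcal J_j$, and hence in $\mathcal J$ by the induction hypothesis. Conversely, let $h$ be a match of a piece $p$ in $\mathcal J$ with $h(\xi)=e$. By the induction hypothesis, each atom of $p$ is made true by an assertion of $G$ or by some $\mathcal J_j$. Assign each atom to one such part.

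*Case 1: $e\in D$.* Form $p_j$ from the atoms assigned to $\mathcal J_j$. In it, replace variables that $h$ maps into $N$ by their values, and replace the other variables that $h$ maps to $u_j$ by $\xi$. Then $p_j$ is a piece that holds at $u_j$ in $\mathcal J_j$. Its quantified variables are mapped into $\mathcal J_j$ outside $D$, so they occur in no atom assigned elsewhere.

Let $X$ consist of $e$ and the values of variables that lie in $D$. Then $|X|\le k$, so $G[X]$ is realized by inclusion in a slice $\mathcal J^*$. If $u_j\in X$, then $p_j$ holds at $u_j$ in $\mathcal J^*$, because it belongs to $c(u_j)$. Otherwise $\xi$ does not occur in $p_j$. Then $p_j$ belongs to $c(a)$ for $a\in N$, and again holds in $\mathcal J^*$.

The atoms assigned to $G$ hold in $\mathcal J^*$ under $h$. All these matches agree on shared variables, so $p$ holds at $e$ in $\mathcal J^*$. Hence $p$ belongs to $c(e)$.

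*Case 2: $e\notin D$.* Let $e$ lie in $\mathcal J_j$. All atoms containing $\xi$ are assigned to $\mathcal J_j$. Form a piece $p'$ from the atoms *not* assigned to $\mathcal J_j$, replacing variables mapped into $N\cup\{u_j\}$ as above. It holds at $u_j$ in $\mathcal J$. By Case 1 it belongs to $c(u_j)$, so it holds at $u_j$ in $\mathcal J_j$.

The quantified variables of $p'$ occur in no atom assigned to $\mathcal J_j$. Combining the two matches shows that $p$ holds at $e$ in $\mathcal J_j$. Hence $p$ belongs to $c(e)$.

This completes the induction. All $\mathcal J_j$ have the same state, since they agree on the colours of the non-empty set $N$. As types are preserved, $\mathcal J$ has this state too. ∎

**Proof of Lemma 3.** For item 1, valid clearly implies locally valid. Conversely, attach to each $u\in D$ a slice realizing $G[\{u\}]$, with its other elements renamed apart, and apply Lemma 8.

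For item 2, let $u$ be the shared individual outside $N$, or any member of $N$ if there is none. Apply Lemma 8 to the coloured set $N\cup\{u\}$ without assertions, attaching at $u$ slices that realize the two ABoxes. ∎

**Proof of Lemma 4.** Let $(\mathcal J,Z)$ induce $P$. Fix $N$, and send $(m,b)$ to an element of $Z(m)$ of colour $b$. By Definition 8, this realizes $M^P$.

Conversely, let $M^P$ be realized by inclusion in $\mathcal J$. Then $Z(m)=\mathrm{pr}^{-1}(m)$ defines a reply inducing $P$. ∎

**Proof of Lemma 5.** Let $\kappa\le kq$ be the number of colours that occur, and put
$$\theta=32\kappa q(2R)^k,\qquad L=4k(\kappa qk^2\theta)^k.$$
Take $L$ vertices of each colour. Include each possible edge of each $E_j$ independently with probability $\theta L^{1-k}\le1$.

For $2\le l\le k$, the expected number of cycles through $l$ vertices is at most
$$(\kappa L)^l\,\big(qk^2L^{k-2}\cdot\theta L^{1-k}\big)^l=(\kappa qk^2\theta)^l.$$
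These bounds sum to at most $L/4$. So with probability at least $3/4$ there are fewer than $L$ such cycles.

Fix $j$ and, for each colour, a set of at least $L/R$ vertices of that colour. At least $(L/R-k)^k\ge(L/2R)^k$ possible edges of $E_j$ lie within these sets. The expected number included is thus at least $32\kappa qL$. By the Chernoff bound, the probability that at most $L$ are included is at most $e^{-4\kappa qL}$. There are at most $q2^{\kappa L}$ choices of $j$ and of the sets. So with probability above $1/2$, every choice contains more than $L$ edges.

Take an outcome with both properties, and delete one edge from each short cycle. This gives item 1, and every choice still contains an edge. For item 2, let $g$ send each colour to a most frequent value of $f$ on that colour. ∎

**Proof of Theorem 4.** Let $M=(D,\mathcal A,\lambda,\sigma)$ be a snapshot. If $|D\setminus N|<k$, it is already small. Otherwise, colour $D$ according to a witnessing $\alpha$-slice. This gives a valid coloured ABox $G$.

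*Construction.* Choose $k$-element sets $X_1,\dots,X_q\subseteq D\setminus N$ that represent all $G[X]$ with $X$ a $k$-element subset of $D\setminus N$, up to colour-preserving isomorphisms fixing $N$. We can take $q$ to be 2-exponential. Let $R$ be the number of sets of $\beta$-colours, which is 3-exponential.

Order each $X_j$ and apply Lemma 5 to the resulting tuples of colours. Define $G'$ on $W\cup N$ by placing a copy of $G[X_j]$, with $N$ fixed, on every edge in $E_j$. Its number of individuals is 3-exponential.

*$G'$ is valid.* Let $X\subseteq W$ with $|X|\le k$. Then $G'[X]$ is the union of the restrictions of the copies to $X\cup N$ and of the coloured sets $\{w\}\cup N$ for $w\in X$. Each of these parts is valid.

By Lemma 5(1), the incidence graph between $X$ and the edges is a forest. So the parts can be ordered such that each meets the union of the earlier ones in at most one element of $X$. By Lemma 3(2), $G'[X]$ is valid, and by Lemma 3(1), so is $G'$. It therefore defines a snapshot $M'$ of state $\sigma$, whose types are read off the colours.

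*$M'$ dominates $M$.* Let $(\mathcal J,Z')$ be a reply to $M'$, and let $P'$ be the labelling it induces. Apply Lemma 5(2) to the restriction of $P'$ to $W$, obtaining $g$. Define a labelling $P$ of $M$ that agrees with $P'$ on $N$, including the selected colours, and put
$$P(m)=g(c(m))\qquad\text{for }m\in D\setminus N.$$
Every $X\subseteq D\setminus N$ with $|X|\le k$ lies in a $k$-element set represented by some $X_j$. By the choice of $g$, there is thus a map $\iota_X:X\cup N\to W\cup N$ that fixes $N$, preserves assertions and $\alpha$-colours, and satisfies
$$P'(\iota_X(m))=P(m).\tag{1}$$

We claim that $M^P$ is locally valid. Take at most $k$ of its individuals, and let $X$ be the set of their projections outside $N$. Fix $N$, and send each chosen pair $(m,b)$ to an element of $Z'(\iota_X(m))$ of colour $b$. Such an element exists by (1). Each individual $u$ considered is then sent into $Z'(\iota_X(\mathrm{pr}(u)))$. Since $(\mathcal J,Z')$ is a reply, assertions are preserved. This proves the claim.

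By Lemmas 3 and 4, some reply to $M$ induces $P$. Its state is that of $\mathcal J$, because the selected colours agree. By (1), the pair that $m\notin N$ contributes to its summary equals the pair that $\iota_{\{m\}}(m)$ contributes to the summary of $(\mathcal J,Z')$. Each $a\in N$ contributes the same pair to both. So $M'$ dominates $M$.

*The tests.* For any coloured ABox $G$ and $|X|\le k$, validity of $G[X]$ is the satisfiability of a sentence of exponential size with constants $X\cup N$. The sentence lists the assertions. For each colour used, it also states which subconcepts and pieces hold at that individual, which types are realized, and which types the names in $N$ have. Negation is applied only to formulas with at most one free variable, and constants can be made distinct by duplication. By Section 2.4, this test takes 3-exponential time.

By Lemma 3, validity of a coloured ABox of 3-exponential size is therefore decidable in 3-exponential space. To recognize small snapshots, try all colourings compatible with $\lambda$ and $\sigma$. To recognize $\alpha$- or $\beta$-states, do the same for $N$ without assertions. To recognize summaries, try all labellings and use Lemma 4. All these objects have 3-exponential descriptions. ∎

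### A.3 Proofs from Section 5

**Proof of Lemma 6.** Write $\mathrm E_j$ and $\mathrm A_j$ for the formulas with at most $j$ alternating blocks of propositional quantifiers, starting with $\exists$ and $\forall$ respectively. Up to renaming and prenexing, these classes are closed under conjunction and disjunction. A position variable is coded by a proposition that holds exactly once. Every fixed first-order condition on words can be written in future LTL [14].

Put $d_1=2^m$ and $d_{j+1}=d_j2^{d_j}$, so that $d_3\ge\exp_3(m)$. For $j\le3$ we construct an $\mathrm E_j$-formula $\mathrm{dist}_j(p,q)$, of size polynomial in $m$, stating that $q=p+d_j$.

The formula $\mathrm{dist}_1$ guesses an $m$-bit counter that increases modulo $2^m$ at each step. It requires $p<q$, and that the counter is zero at $p$ and $q$ but nowhere between them.

Given $\mathrm{dist}_j$, let $\mathrm{Blocks}_j(\#,p,q)$ state the following:

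- $p<q$, and $\#$ holds at $p$ and $q$;
- some $p'\le q$ satisfies $\mathrm{dist}_j(p,p')$, with no $\#$ strictly between $p$ and $p'$;
- all $u,v\in[p,q]$ with $\mathrm{dist}_j(u,v)$ agree on $\#$.

This says that $\#$ divides $[p,q)$ into blocks of length $d_j$. It is the conjunction of an $\mathrm E_j$-formula and an $\mathrm A_j$-formula.

The formula $\mathrm{dist}_{j+1}(p,q)$ guesses propositions $\#$, $\mathit{bit}$ and $\mathit{carry}$. It requires $\mathrm{Blocks}_j(\#,p,q)$ and the following:

- all bits of the first block are 0, and the last block is the only one whose bits are all 1;
- $\mathit{carry}$ holds at a position iff all earlier bits of its block are 1;
- all $u,v\in[p,q)$ with $\mathrm{dist}_j(u,v)$ satisfy $\mathit{bit}(v)=\mathit{bit}(u)\oplus\mathit{carry}(u)$.

The blocks then count from $0$ to $2^{d_j}-1$. So the formula is correct, and it lies in $\mathrm E_{j+1}$.

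Now choose $m$, polynomial in the input length, such that $d_3$ exceeds the space bound. The sentence $\Theta$ guesses $\#$ and one cell content per position, and imposes $\mathrm{Blocks}_3$ between the first and last positions. The first block must be the initial configuration, and the last must be accepting. Whenever $\mathrm{dist}_3(u,v)$ holds and $v$ is not the last position, the content at $v$ must be determined, according to the machine, by the contents at $u$ and its neighbours in the block. This sentence lies in $\mathrm E_4$, and its witnesses are the accepting computations. ∎

**Proof of Lemma 7.** *Item 1.* Let the valuation $\nu_1$ of $P_1$ witness that $\Theta$ holds for length $n$. The sequence $\Lambda$ has length $n$. It uses $a$ and one individual $d_\nu$ for each valuation $\nu$ of $P_3$. It asserts:

- $\mathsf{Start}(a)$ at time 0;
- $\mathsf{End}(a)$ at time $n-1$, and $\overline{\mathsf{End}}(a)$ at all earlier times;
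- the values of $\nu_1$ at $a$ and of $\nu$ at $d_\nu$, using the names $p$ and $\bar p$;
- $r(a,d_\nu)$ for all $\nu$, at all times below $n$.

Interpreting all names exactly as asserted gives a model, since $B$ is then empty.

Suppose a model violates $\varphi_0$, so that $\mathbf GB$ always holds at $a$. Let $\nu_2$ be the valuation of $P_2$ at $a$ on the first $n$ time points. Choose $\nu_3$ such that $\psi$ holds under $\nu_1,\nu_2,\nu_3$ and every valuation of $P_4$. By (T1) and (T3), the individual $d_{\nu_3}$ carries $\nu_3$ and primed copies of $\nu_1$ and $\nu_2$, and it first satisfies $\mathsf{End}'$ at time $n-1$. It therefore satisfies $\mathbf F\,\mathsf{End}'\sqcap\psi^*$ at time 0, contradicting (T4).

*Item 2.* Take as domain the individuals of $\Lambda$, the name $a$, and a new element $\omega$. Interpret all concept and role names exactly as asserted. Then (T1) and (T2) hold, because the TKB is consistent.

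Add $a$ to $B$ at all times. The trace now violates $\varphi_0$. As $\Lambda$ is finite, $\mathbf GB$ holds only at $a$.

Using $\omega$, we can choose the hidden concepts freely. Choose any values for $P_2$ and $P_4$. At each time, let $p'$ hold everywhere if $p$ holds at $a$, and nowhere otherwise. Then (T3) holds. Since $\varphi_0$ is entailed, (T4) must fail at $a$ for every such choice.

It follows that $\mathsf{Start}(a)$ is asserted at a time $i$, which is unique by (T2), and that $\mathsf{End}(a)$ is asserted at some time from $i$ on. Let $i+n-1$ be the first such time. Then $\Lambda$ has at least $n$ ABoxes. Let $\nu_1$ be the valuation of $P_1$ at $a$ on the interval $[i,i+n-1]$.

Fix a valuation $\nu_2$ of $P_2$ on this interval. Some $r$-successor of $a$ at time $i$ carries a valuation $\nu_3$ of $P_3$ such that $\psi$ holds under $\nu_1,\nu_2,\nu_3$ and every valuation of $P_4$. Otherwise we could put $\nu_2$ at $a$ and give each successor its own falsifying valuation of $P_4$, and (T4) would hold.

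So $\Theta$ holds for length $n$. By the conjunct $\mathbf G(y\leftrightarrow z)$, the $2^n$ valuations of $y$ need pairwise distinct successors. Each successor accounts for an assertion of $\Lambda$. ∎

**Proof of Theorem 5.** Hardness follows from Lemmas 6 and 7, with any input sequence. For the size bounds, take a machine that, on inputs of length $m$, counts through all numbers with $\exp_3(m)$ bits and then accepts. The resulting sentence holds for some length, and only for lengths $n\ge\exp_4(m)$. Now apply Lemma 7. ∎

**Proof of Theorem 6.** *Decidability.* In any model, a rigid role can be shrunk to the pairs asserted for it somewhere in $\Lambda$. This preserves the TBox and the truth value of the query. So an inclusion $C\sqsubseteq\forall R.C'$ with $R$ rigid can be replaced by the finitely many monodic queries $\mathbf G(\neg C(b)\sqcup C'(b'))$ for which $R(b,b')$ occurs in $\Lambda$. What remains is monodic satisfiability without rigid roles, which is decidable.

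*Undecidability.* It is undecidable whether a finite set of tiles can tile $\mathbb N^2$ [7]. By compactness, it can iff it can tile every finite square.

Use rigid roles $R_1,R_2$, a non-rigid role $r$, concept names $B,\mathsf{Pos}_1,\mathsf{Pos}_2$, and a hidden concept $H_t$ for each tile $t$. For $j=1,2$, the TBox contains
$$\mathsf{Pos}_j\sqsubseteq\mathbf X\mathbf G\neg\mathsf{Pos}_j,\qquad \mathsf{Pos}_j\sqsubseteq\forall R_j.\mathbf X\,\mathsf{Pos}_j,\qquad \mathsf{Pos}_{3-j}\sqsubseteq\forall R_j.\mathsf{Pos}_{3-j}.$$
It contains $H_t\sqsubseteq\forall R_j.\neg H_{t'}$ whenever $t'$ may not follow $t$ in direction $j$. Finally, it contains
$$B\sqsubseteq\forall r.\Big(\neg(\mathbf F\,\mathsf{Pos}_1\sqcap\mathbf F\,\mathsf{Pos}_2)\sqcup\bigsqcup_tH_t\Big).$$

Say that an element has *coordinates* $(i_1,i_2)$ if it satisfies $\mathsf{Pos}_j$ at time $i_j$ for $j=1,2$. In a model, coordinates are unique. An $R_j$-edge from an element with coordinates increases the $j$-th coordinate by one and preserves the other.

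Suppose that some square cannot be tiled. Create an individual for each of its cells and assert its coordinates. At time 0, connect neighbouring cells by $R_1$ and $R_2$, and connect $a$ to every cell by $r$. This sequence has a model in which $B$ and all $H_t$ are empty. A model with $B(a)$ at time 0 would give a tiling of the square. So an alignment for $\neg B(a)$ exists.

Suppose instead that $\mathbb N^2$ has a tiling. Take any sequence that is consistent with the TBox, and a model with an unnamed element. Redefine the hidden concepts so that, at all times, $H_t$ holds exactly at the elements whose coordinates carry the tile $t$. Make $B$ hold everywhere. The result is still a model, and it violates $\neg B(a)$. So no alignment exists. ∎
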